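# Robust Human-AI Complementarity without Assumptions on AI Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker may know the accuracy of their own judgement, and see how an AI's forecasts vary with it, yet have no outcomes against which to score the AI. Byun and Wilder (2026) showed that some gain from the AI can still be guaranteed if the two errors are negatively dependent and the AI's quality is bounded below. We remove the quality bound and ask how large the guarantee can be. When the human's error is *infinitely divisible*, we construct one forecast from unlabeled predictions that serves every decision problem with utility linear in the state. It never does worse than the human under negative dependence, and it equals the fully informed Bayesian forecast when the AI is conditionally independent and monotone. Among light-tailed error laws, these two guarantees are compatible *if and only if* the law is infinitely divisible. We also give a nonparametric necessary and sufficient condition for robust complementarity, and solve the maxmin problem exactly for binary outcomes with monotone posteriors.

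## 1 Introduction

AI forecasts are often consulted where outcomes are scarce, as when a scientist chooses among experiments that nobody has run. The user then cannot measure how much weight the AI deserves. Human-AI teams often disappoint (Vaccaro et al., 2024), so it matters which beliefs about an unvalidated AI are enough to justify acting on it.

Byun and Wilder (2026) made this question precise. Their decision maker knows the joint law of the state and the human signal, and the joint law of the human and AI signals, but not how the AI relates to the state. Negatively correlated errors, together with a lower bound on AI quality, guarantee an improvement over the human alone. Outside the Gaussian model, their result is that a small enough multiple of one residual lowers squared error. This leaves open how much of the AI's value can be secured, and whether a belief about its quality is needed at all.

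We study the strongest natural version of the question. Suppose the data look exactly as they would if the AI's errors were independent of the human's. Can the decision maker collect the *entire* value of that independent AI, while staying protected against every negatively dependent AI that produces the same data? Gaussian intuition says yes, since negative correlation should only help.

The answer depends on a classical property of the human's error. If it is infinitely divisible, meaning that it splits into any number of i.i.d. parts, then one forecast achieves both goals. This holds for every prior and every linear decision problem, with no model of the AI. Gaussian, Laplace, logistic and centered gamma errors all qualify. For every light-tailed law that is not infinitely divisible, the intuition is false. A negatively dependent AI can then be worth strictly less than an independent AI with the same data, and using it as if it were independent can be worse than ignoring it.

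Three further results mark out the scope of this conclusion. Even with Gaussian errors, it fails for every nonlinear monotone payoff of polynomial growth. For a monotone AI and a very general human signal, some robust gain in squared error is available exactly when the AI's forecast is not stochastically nonincreasing in the human's. For binary outcomes and monotone posteriors, a single least favorable model solves all decision problems at once.

## 2 Related Work

**Human-AI Decision Making.** We adopt the information structure of Byun and Wilder (2026), and their meaning of complementarity as a guaranteed improvement on the human alone. Alonso et al. (2026) derive maxmin strategies for a conditionally independent AI with a certified payoff, and show that arbitrary correlation eliminates complementarity there. We require no certificate. Amin et al. (2026) and Guo et al. (2026) obtain thresholds on overlap or error correlation in specific signal models. Peng et al. (2025) prove an impossibility result for calibrated agents. In de Oliveira et al. (2021), each source's quality is known and the dependence between sources is not. Our binary-outcome argument uses the lattice structure of two-state experiments (see Bertschinger and Rauh, 2014), as theirs does.

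**Prediction without Labels.** Stein's (1981) unbiased risk estimate was extended to infinitely divisible noise by Averkamp and Houdré (2006). Raphan and Simoncelli (2011) give Tweedie-type formulas for general noise. Versions with side information (Luo et al.; Ghosh et al., 2025) take the covariate to be independent of the noise given the state. We show that these identities become one-sided bounds under negative dependence, and that the resulting guarantees characterize infinite divisibility. The closest precursor of the bound is in Elzayn et al. (2025), where the sign of a conditional covariance makes ecological regression a one-sided bound on a difference of two group means. That one isotonic projection can serve many losses goes back to Barlow and Brunk (1972). The last step of our converse is a form of the zero-bias characterization of infinite divisibility (see Arras and Houdré, 2019; Goldstein and Kemp, 2024).

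## 3 Model for Complementarity with an AI of Unknown Quality

The state $\theta$ is real, with $E\theta^2<\infty$. The decision maker observes a human signal $H\in\mathbb R$ and an AI signal $A\in[0,1]^k$, ordered coordinatewise. Thus $A$ may collect several AI forecasts. Real-valued forecasts are covered by a strictly increasing change of scale.

A *model* $\xi$ is a joint law of $(\theta,H,A)$. Its *data* $P$ are the laws of $(\theta,H)$ and of $(H,A)$. The decision maker knows $P$, and hence the human-only forecast $d_H=E[\theta\mid H]$. Their one belief about the AI is the following.

**Assumption 3.1 (Negative dependence).** The law of $A$ given $\theta$ and $H=h$ has a version $K(\cdot\mid\theta,h)$ that is stochastically nonincreasing in $h$. That is, $\int f(a)K(da\mid\theta,h)$ is nonincreasing in $h$ for every $\theta$ and every bounded nondecreasing Borel $f$.

Let $\mathcal U(P)$ be the set of models with data $P$ that satisfy this assumption, and suppose it is nonempty. For Gaussian models with $k=1$, the assumption is $\mathrm{Cov}(H,A\mid\theta)\le0$. In general it is the distributional version of Byun and Wilder's conditional-mean condition, and so is stronger than that condition. In exchange, the AI need not be additive, increasing in $\theta$, or informative.

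Until Section 3.2 we also assume the following about the human.

**Assumption 3.2.** $H=\theta+\epsilon$, where $\epsilon\sim Q$ is independent of $\theta$, with mean zero and variance $\sigma^2\in(0,\infty)$.

A decision problem is *linear* if its utility is $u(x,\theta)=\alpha(x)+\beta(x)\theta$. We require a Borel best response $x^*(t)\in\arg\max_x u(x,t)$ with $\beta(x^*(t))=O(1+|t|)$. The value $V(t)=u(x^*(t),t)$ is convex. Examples are squared error, where $u=2x\theta-x^2$, and investment at cost $c$, where $u=x(\theta-c)$ and $x\in\{0,1\}$.

Write $U_\xi(d)$ for the expected utility of a rule $d(H,A)$, and $U_H$ for the best expected utility from $H$ alone. A rule is *safe* if $U_\xi(d)\ge U_H$ for all $\xi\in\mathcal U(P)$. Write $L_\xi$ for mean squared error.

A *reference model* is one in which $A$ is independent of $H$ given $\theta$, and $E[\theta\mid H,A]$ has a version nondecreasing in $A$. It describes an AI with independent errors whose higher forecasts are better news.

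We now construct the forecast. By Kolmogorov's formula (Sato, 1999, §8), $Q$ is infinitely divisible exactly when there is a finite measure $\kappa$ with
$$
\log Ee^{is\epsilon}=\int\frac{e^{isz}-1-isz}{z^2}\,\kappa(dz), \tag{1}
$$
where the integrand is $-s^2/2$ at $z=0$. Gaussian errors have $\kappa=\sigma^2\delta_0$.

Let $\mathcal G$ be the cone of bounded Borel functions $g(h,a)$ that are nondecreasing in $a$ and continuously differentiable in $h$, with $\partial_hg$ bounded. Put $D_zg(h,a)=(g(h+z,a)-g(h,a))/z$ and $D_0=\partial_h$. Define the linear functional
$$
\Lambda(g)=E\Big[Hg(H,A)-\int D_zg(H,A)\,\kappa(dz)\Big].
$$
Given $\kappa$, it can be evaluated from unlabeled pairs $(H,A)$.

**Lemma 3.3.** *Let $Q$ be infinitely divisible. For all $\xi\in\mathcal U(P)$ and $g\in\mathcal G$,*
$$E_\xi[\theta\, g(H,A)]\ge\Lambda(g).$$
*Equality holds if $A$ is independent of $H$ given $\theta$, or if $g$ does not depend on $a$.*

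So, with $J(g)=2\Lambda(g)-Eg^2$, the observable quantity $E\theta^2-J(g)$ bounds the squared error of $g$ throughout $\mathcal U(P)$. Optimizing this bound solves all linear problems together.

**Theorem 3.4.** *Let $Q$ be infinitely divisible. All maximizing sequences for $J$ on $\mathcal G$ converge in $L^2$ to the same forecast $T=T(H,A)$, which depends only on $P$. In every linear decision problem:*

1. *For every $\xi\in\mathcal U(P)$,*
$$U_\xi(x^*(T))\ \ge\ EV(T)\ \ge\ U_H.$$
*In particular, $L_\xi(d_H)-L_\xi(T)\ge E(T-d_H)^2$.*
2. *If $\mathcal U(P)$ contains a reference model $\xi_0$, then $T=E_{\xi_0}[\theta\mid H,A]$, and*
$$\max_d\min_{\xi\in\mathcal U(P)}U_\xi(d)=\max_dU_{\xi_0}(d)=EV(T).$$
*The rule $x^*(T)$ attains both maxima.*

The forecast has a concrete form. If $\Lambda(g)=E[Sg]$ for some $S\in L^2$, then $T$ is the isotonic regression of $S$ in $a$. When $(H,A)$ has a sufficiently regular positive density $p$,
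$$
S(h,a)=h+\frac1{p(h,a)}\int\frac{p(h,a)-p(h-z,a)}{z}\,\kappa(dz). \tag{2}
$$
For Gaussian errors this is Tweedie's formula, $h+\sigma^2\partial_h\log p$. The AI's quality need not be assumed because negative dependence cannot produce agreement between the signals. Any observed agreement must pass through $\theta$.

Infinite divisibility might look like a convenience of the proof. Our main result is that no other method can do without it.

**Theorem 3.5.** *Suppose $Ee^{\lambda\epsilon}<\infty$ for all real $\lambda$. The following are equivalent.*

*(a) $Q$ is infinitely divisible.*

*(b) For every prior, reference model $\xi_0$ and linear problem, some $\xi_0$-optimal rule is safe.*

*(c) For every prior, reference model $\xi_0$ and linear problem, every negatively dependent $\xi$ with the same data satisfies $\max_dU_\xi(d)\ge\max_dU_{\xi_0}(d)$.*

*If (a) fails, then (b) and (c) already fail for a Student-$t$ prior, a binary AI signal and the utility $x\theta$, $x\in\{0,1\}$, even with randomized rules. Moreover, (c) fails for a model in which $A$ is stochastically increasing in $\theta$ at each value of $H$.*

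If $\kappa$ has mass away from zero, the log moment generating function grows exponentially in one direction. Hence the Gaussian is the only sub-Gaussian error law for which (b) and (c) hold. In particular they fail for every bounded error law. They do hold for Gaussian noise plus a centered compound Poisson sum of bounded shocks.

### 3.1 Binary Decisions

Byun and Wilder also study an investment that pays $1\{\theta\ge\tau\}-c$. More generally, let $u(x,\theta)=x(v(\theta)-c)$ for $x\in\{0,1\}$. The restriction to linear problems turns out to be necessary too.

**Proposition 3.6.** *Let $Q$ be Gaussian, and let $v$ be nondecreasing with at most polynomial growth. The conclusion of (b) holds in these problems, for all priors, reference models and costs, if and only if $v$ is affine. The same is true of (c).*

Thus a decision maker with a threshold payoff must sometimes pay for robustness, even when their own errors are Gaussian.

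### 3.2 Beyond additive human errors

We now take $k=1$ and drop Assumption 3.2 unless it is stated. Call the data *contrarian* if the law of $A$ given $H=h$ has a version that is stochastically nonincreasing in $h$. Let $\mathcal U^+(P)$ consist of the models in $\mathcal U(P)$ whose kernel $K$ can be chosen to be also stochastically nondecreasing in $\theta$. No rate of increase is imposed.

**Proposition 3.7.** *Let $\mathcal V$ be a nonempty uncertainty set of either of these forms:*

*(i) $\mathcal V=\mathcal U(P)$, where Assumption 3.2 holds with Gaussian $Q$;*

*(ii) $\mathcal V=\mathcal U^+(P)$, where the law of $(\theta,H)$ has the same null sets as the product of its marginals.*

*If the data are not contrarian, some forecast $d$ satisfies $\inf_{\xi\in\mathcal V}[L_\xi(d_H)-L_\xi(d)]>0$. In case (i), $d=T$ works. If the data are contrarian, every forecast that differs from $d_H$ with positive probability is strictly worse under some $\xi\in\mathcal V$.*

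Next let $\theta\in\{0,1\}$, as in event forecasting, and suppose $0<d_H<1$ almost surely. Every utility is now linear in $\theta$. A model with data $P$ is determined by its posterior $\eta=\Pr(\theta=1\mid H,A)$. Let $\mathcal R$ be the set of posteriors of models in $\mathcal U(P)$ that are nondecreasing in $A$. The next result needs neither a reference model nor any structure on the human signal.

**Proposition 3.8.** *If $\mathcal R$ is nonempty, $E\eta^2$ has a unique minimizer $\eta^*$ on $\mathcal R$. In every decision problem with bounded utility and a Borel best response on $[0,1]$,*
$$\max_d\min_{\eta\in\mathcal R}U_\eta(d)=EV(\eta^*),$$
*and $x^*(\eta^*)$ attains the maximum.*

For finitely valued signals, $\eta^*$ is the solution of a convex quadratic program.

### 3.3 Positively correlated errors

Byun and Wilder find that human and LLM errors are positively correlated in practice. Our results allow this if the decision maker can cap the dependence. Suppose that, given $\theta$, a unit increase in $H$ raises each quantile of a real-valued $A$ by at most $\gamma$. This is Assumption 3.1 for $A-\gamma H$, a transformation used in the Gaussian model by Amin et al. (2026). All the results then apply with $A-\gamma H$ as the AI signal. In the settings of Proposition 3.7, robust complementarity holds exactly when some conditional quantile of $A$ given $H$ rises faster than $\gamma$ somewhere.

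## 4 Worked Examples

**Gaussian data.** Let $(\theta,H)$ and $(H,A)$ each be centered, nondegenerate and Gaussian, with $H=\theta+\epsilon$. Write $A=\gamma_0H+R$ with $R$ independent of $H$. Under the cap $\gamma$, formula (2) gives
$$
T=d_H+\frac{\sigma^2(\gamma_0-\gamma)^+}{\mathrm{Var}(R)}\,R.
$$
The guaranteed reduction in squared error is $\sigma^4((\gamma_0-\gamma)^+)^2/\mathrm{Var}(R)$. It involves no quality parameter and holds even if the triple $(\theta,H,A)$ is not Gaussian.

**A binary event.** Suppose a calibrated human reports $1/4$ or $3/4$ equally often, and the AI says "yes" with probability $0.3$ or $0.7$, respectively. Let $\Delta(h)$ be the AI's true positive rate minus its false positive rate at $H=h$. Negative dependence gives $0.7-0.3\le\Delta(h)/2$ at both reports. So the least favorable AI has rates $0.9$ and $0.1$. An AI that agrees with a 75%-accurate human only 70% of the time is certified to be at least 90% accurate. The guaranteed Brier score falls from $0.188$ to about $0.080$.

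## 5 Conclusion

Under negative dependence, unlabeled agreement between a human and an AI can replace an assumption about the AI's quality. For light-tailed human errors, the full value of an independent AI can always be collected safely in linear problems exactly when the error law is infinitely divisible.

The results have three limits. Sufficiency needs only finite variance, but we do not claim necessity without the tail condition. When no reference model fits the data, $T$ remains safe but is not claimed to be maxmin optimal. Finally, all guarantees treat $P$ as known. Since $J$ is an expectation over unlabeled pairs, it is a natural training objective for the sampled problem.

## Impact Statement

These guarantees are conditional on negative or capped dependence, which unlabeled data cannot in general confirm. An AI that copies its user violates negative dependence, and its agreement would be mistaken for accuracy.

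## References

- Alonso, R., Gan, T., and Hu, J. Robust advice from artificial intelligence. arXiv:2612.19770, 2026.
- Amin, S., Bennouna, A., Huttenlocher, D., Kong, D., Lyu, L., and Ozdaglar, A. A Bayesian framework for human-AI collaboration: Complementarity and correlation neglect. arXiv:2602.14331, 2026.
- Arras, B. and Houdré, C. *On Stein's Method for Infinitely Divisible Laws with Finite First Moment.* Springer, 2019.
- Averkamp, R. and Houdré, C. Stein estimation for infinitely divisible laws. *ESAIM: Probability and Statistics*, 10:269–276, 2006.
- Barlow, R. E. and Brunk, H. D. The isotonic regression problem and its dual. *JASA*, 67, 1972.
- Bertschinger, N. and Rauh, J. The Blackwell relation defines no lattice. arXiv:1401.3146, 2014.
- Byun, Y. and Wilder, B. Robust human-AI complementarity under uncertainty. *ICML*, 2026. arXiv:2607.06656.
- de Oliveira, H., Ishii, Y., and Lin, X. Robust aggregation of correlated information. arXiv:2106.00088, 2021.
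- Elzayn, H., Goldin, J., Guage, C., Ho, D. E., and Morton, C. Monotone ecological inference. arXiv:2504.14752, 2025.
- Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
- Ghosh, S., Ignatiadis, N., Koehler, F., and Lee, A. Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123, 2025.
- Goldstein, L. and Kemp, T. Bias and division in the free world. Preprint, 2024.
- Guo, D., Wu, J., and Yiu, S.-M. When can human-AI teams outperform individuals? Tight bounds with impossibility guarantees. arXiv:2605.08710, 2026.
- Hardy, G. H. A theorem concerning Fourier transforms. *J. London Math. Soc.*, 8, 1933.
- Last, G. and Penrose, M. *Lectures on the Poisson Process.* Cambridge, 2017.
- Luo, J., Banerjee, T., Mukherjee, G., and Sun, W. Empirical Bayes estimation with side information: A nonparametric integrative Tweedie approach. *Statistica Sinica*, doi:10.5705/ss.202024.0063.
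- Peng, K., Garg, N., and Kleinberg, J. A no free lunch theorem for human-AI collaboration. *AAAI*, 2025.
- Raphan, M. and Simoncelli, E. P. Least squares estimation without priors or supervision. *Neural Computation*, 23, 2011.
- Sato, K. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge, 1999.
- Stein, C. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.
- Vaccaro, M., Almaatouq, A., and Malone, T. When combinations of humans and AI are useful. *Nature Human Behaviour*, 8, 2024.

## A Proofs

### A.1 Proof of Lemma 3.3

Condition on $\theta$, and define the bounded Borel function
$$f(e)=\int g(\theta+e,a)\,K(da\mid\theta,\theta+e).$$
Apply Assumption 3.1 to the nondecreasing function $g(\theta+e+z,\cdot)$. For either sign of $z\neq0$, it gives
$$
\frac{f(e+z)-f(e)}z\le\int D_zg(\theta+e,a)\,K(da\mid\theta,\theta+e). \tag{3}
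$$

By (1), we may write $\epsilon=\sigma_0Z+Y$ with independent terms, where $\sigma_0^2=\kappa(\{0\})$ and $Z$ is standard normal. The term $Y$ is the $L^2$ limit as $\delta\downarrow0$ of $Y_\delta$, the centered sum of the points with $|z|>\delta$ of a Poisson process of intensity $z^{-2}\kappa(dz)$ on $\mathbb R\setminus\{0\}$.

Mecke's formula for a Poisson process $\Pi$ of intensity $\nu$ states that $E\sum_{z\in\Pi}F(z,\Pi)=\int EF(z,\Pi+\delta_z)\,\nu(dz)$ (Last and Penrose, 2017, Theorem 4.1). It yields
$$
E[Y_\delta f(\epsilon)]=\int_{|z|>\delta}E\,\frac{f(\epsilon+z)-f(\epsilon)}z\,\kappa(dz).
$$
If $\sigma_0>0$, differentiating the Gaussian density yields
$$
E[\sigma_0Zf(\epsilon)]=\sigma_0^2\lim_{z\to0}E\,\frac{f(\epsilon+z)-f(\epsilon)}z.
$$
Neither identity requires $f$ to be continuous. Insert (3) in both and let $\delta\downarrow0$. Since $|D_zg|\le\|\partial_hg\|_\infty$, dominated convergence gives
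$$
E[\epsilon\, g(H,A)\mid\theta]\le\int E[D_zg(H,A)\mid\theta]\,\kappa(dz).
$$
Average over $\theta$ and use $\theta=H-\epsilon$. In both stated equality cases, (3) is an equality. ∎

### A.2 Proof of Theorem 3.4

Norms are in $L^2$.

**Step 1: existence of $T$.** Lemma 3.3 gives $J(g)\le E\theta^2-L_\xi(g)$, so $J$ is bounded above. We also have
$$J\big(\tfrac{g+g'}2\big)=\tfrac12(J(g)+J(g'))+\tfrac14\|g-g'\|^2.$$
Hence every maximizing sequence $(g_n)$ is Cauchy. Interleaving two such sequences shows that the limit $T$ is unique.

**Step 2: first-order conditions.** Let $(f_n)$ be uniformly bounded, with $g_n+tf_n\in\mathcal G$ for $t\in[0,1]$. Then
$$
2t\big(\Lambda(f_n)-E[g_nf_n]\big)-t^2\|f_n\|^2=J(g_n+tf_n)-J(g_n)\le o(1).
$$
Letting $n\to\infty$ and then $t\downarrow0$ shows that $\limsup_n(\Lambda(f_n)-E[g_nf_n])\le0$.

First take $f_n=g\in\mathcal G$. This gives
$$
\Lambda(g)\le E[Tg]\qquad(g\in\mathcal G). \tag{4}
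$$
Apply (4) to $\pm b(h)$ for $b\in C_c^\infty$. The equality case of Lemma 3.3 gives $E[(\theta-T)b(H)]=0$, so $E[T\mid H]=d_H$.

Next take $f_n=-b(g_n)$, where $b$ is bounded and $C^1$ with $0\le b'\le1$. Both $g_n-tb(g_n)$ and $b(g_n)$ lie in $\mathcal G$. By Lemma 3.3 and the first-order condition,
$$
E_\xi[\theta\, b(T)]=\lim_nE_\xi[\theta\, b(g_n)]\ge\liminf_n\Lambda(b(g_n))\ge E[T\,b(T)].
$$
That is,
$$
E_\xi[(\theta-T)\,b(T)]\ge0. \tag{5}
$$
Scaling and bounded pointwise limits extend (5) to indicators of open and closed upper half-lines. Constants give equality. The layer-cake formula and truncation then give (5) for every nondecreasing $b$ of at most linear growth.

**Step 3: decisions.** The function $b(t)=\beta(x^*(t))$ is a subgradient of $V$ at $t$, so it is nondecreasing. By (5) and conditional Jensen,
$$
U_\xi(x^*(T))=EV(T)+E_\xi[(\theta-T)b(T)]\ge EV(T)\ge EV(d_H)=U_H.
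$$
For squared error, $V(t)=t^2$ and $ET^2-Ed_H^2=E(T-d_H)^2$. This proves part 1.

**Step 4: reference models.** Under $\xi_0$, Lemma 3.3 is an equality, so $J(g)=E\theta^2-L_{\xi_0}(g)$. Thus $T$ is the projection of $E_{\xi_0}[\theta\mid H,A]$ onto the closure $\overline{\mathcal G}$.

This closure contains every square-integrable Borel function that is nondecreasing in $a$. By truncation and the layer-cake formula, it suffices to check the indicator of a Borel set $B$ that is upward closed in $a$. Choose a compact subset of $B$ with nearly the same probability. Its upward closure $F$ in $a$ is compact and lies in $B$. The functions $(1-n\,\mathrm{dist}(\cdot,F))^+$ are Lipschitz, are nondecreasing in $a$, and converge boundedly to $1_F$. Mollifying them in $h$ gives uniform approximations in $\mathcal G$.

Therefore $T=E_{\xi_0}[\theta\mid H,A]$. No rule earns more than $EV(T)$ under $\xi_0$, and $x^*(T)$ earns at least that throughout $\mathcal U(P)$. ∎

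### A.3 An Auxiliary Lemma for the Converses

We treat two settings together:

- **(I)** $v(\theta)=\theta$, and $Q$ has all exponential moments.
- **(II)** $Q$ is Gaussian, and $v$ is nondecreasing, nonconstant and of polynomial growth.

Write $\hat f(s)=\int e^{isx}f(x)\,dx$, and call the support of $\hat f$ the *spectrum* of $f$. Let $\varphi(s)=Ee^{is\epsilon}$, which is smooth. Let $s_0$ be its first positive zero, with $s_0=\infty$ if there is none.

A *test pair* $(\rho,\chi)$ consists of functions such that $\chi(0)=0$, and $\rho$ and $\chi'$ are nonnegative Schwartz functions with spectra in $[-s_1,s_1]$ and $[-s_2,s_2]$, where $s_1+s_2<s_0$.

Put $r=\rho*Q$. Then $\chi r$ is Schwartz with spectrum in $[-s_1-s_2,s_1+s_2]$. So $\hat\mu=\widehat{\chi r}/\varphi$ defines a real Schwartz function $\mu$ with $\mu*Q=\chi r$. The function
$$\mu_h(\theta)=\mu(\theta)-\chi(h)\rho(\theta)$$
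is nonincreasing in $h$, and
$$
E\mu_h(h-\epsilon)=0\qquad\text{for all }h. \tag{6}
$$
It will serve as a negatively dependent perturbation that is invisible in the data. Its effect on payoffs is
$$C(h)=E[v(h-\epsilon)\mu_h(h-\epsilon)],$$
which is continuous and integrable in both settings.

**Lemma A.1.** *Suppose $C(0)<0$ for some test pair. Let $u(x,\theta)=x(v(\theta)-c)$ with $c=Ev(-\epsilon)$. There are a Student-$t$ prior and negatively dependent models $(\xi_t)_{0\le t\le1}$, with binary $A$ and common data, such that:*

1. *$\xi_0$ is a reference model;*
2. *every $\xi_0$-optimal rule $d$, randomized or not, has $U_{\xi_1}(d)<U_H$;*
3. *for all small $t>0$, $\max_dU_{\xi_t}(d)<\max_dU_{\xi_0}(d)$, and $\Pr_{\xi_t}(A=1\mid\theta,H)$ is increasing in $\theta$.*

*Proof.* **Step 1: the models.** The function $w=v-c$ takes both signs. Choose $\theta_0$ with $(\theta-\theta_0)w(\theta)\ge0$ for all $\theta$, and put $j(\theta)=\frac2\pi\arctan(\theta-\theta_0)$.

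Let the prior have density $p_n/Z_n$, where $p_n(\theta)=(1+\theta^2/n^2)^{-N}$ and $Z_n=\int p_n$. The exponent $N$ is fixed and large enough to integrate $\theta^2+|v|$. Multiply $\rho$ by a small positive constant so that $|\mu_h|\le p_1/4$ for all $h$. For $n\ge1$ and $0<\lambda<1/2$, define
$$
\Pr\nolimits_{\xi_t}(A=1\mid\theta,H=h)=\frac{1+\lambda j(\theta)}2+t\,\frac{\mu_h(\theta)}{p_n(\theta)}. \tag{7}
$$
This lies in $[0,1]$ and is nonincreasing in $h$. For integrable $F$,
$$
Z_n\,EF(\theta,H)=\int E[F(h-\epsilon,h)\,p_n(h-\epsilon)]\,dh.
$$
So (6) shows that the data do not depend on $t$. The model $\xi_0$ is a reference model because $\mathrm{Cov}(\theta,j(\theta)\mid H)\ge0$.

**Step 2: payoffs.** Put $W_n=(wp_n)*Q$ and $B_n=(wjp_n)*Q>0$. A rule that invests with probability $x_a(h)$ has
$$
Z_nU_{\xi_t}=\int\Big[x_1\Big(\tfrac{W_n+\lambda B_n}2+tC\Big)+x_0\Big(\tfrac{W_n-\lambda B_n}2-tC\Big)\Big]dh, \tag{8}
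$$
while $Z_nU_H=\int W_n^+$. Up to null sets, a $\xi_0$-optimal rule has $x_1-x_0=1$ where $|W_n|<\lambda B_n$, and $x_1-x_0=0$ where $|W_n|>\lambda B_n$. Define
$$
G_n=\tfrac12(\lambda B_n-|W_n|)^+,\qquad C_n=C\,1\{|W_n|<\lambda B_n\}+|C|\,1\{|W_n|=\lambda B_n\}.
$$
Every $\xi_0$-optimal rule then satisfies
$$
Z_n(U_{\xi_1}-U_H)\le\int(G_n+C_n)\,dh. \tag{9}
$$

**Step 3: choosing $\lambda$ and $n$.** Let $M_\pm=w^\pm*Q$. Then $M_+$ is nondecreasing, $M_-$ is nonincreasing, and $M_+(0)=M_-(0)$. With $m_\pm=(w^\pm p_n)*Q\le M_\pm$, we have $B_n\le m_++m_-$ and $W_n=m_+-m_-$. Hence
$$
0\le G_n\le\lambda\min(M_+,M_-)\le\lambda M_+(0).
$$
The function $\min(M_+,M_-)$ is integrable. Indeed, $w^-$ vanishes to the right of $\theta_0$, $w^+$ vanishes to its left, $w$ grows polynomially, and $Q$ has exponentially small tails.

As $n\to\infty$, $W_n\to W=M_+-M_-$ and $B_n\to B=(wj)*Q>0$ pointwise. Both limits are continuous, and $W$ is strictly increasing with $W(0)=0$. So $I_\lambda=\{|W|<\lambda B\}$ is an open set containing $0$.

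On $I_\lambda$ we have $|W|/(M_++M_-)<\lambda$. The function $W/(M_++M_-)$ is nondecreasing and vanishes only at $0$, so $I_\lambda$ shrinks to $\{0\}$ as $\lambda\downarrow0$.

Fix $\lambda$ so small that $\lambda M_+(0)+C<0$ on $I_\lambda$. Also require $\{|W|=\lambda B\}$ to be Lebesgue null, which excludes only countably many values. By dominated convergence,
$$
\lim_n\int(G_n+C_n)\le\int_{I_\lambda}(\lambda M_+(0)+C)<0.
$$
Fix $n$ for which the right side of (9) is negative. This proves claim 2.

**Step 4: the value under $\xi_t$.** The maximum of (8) is the integral of the sum of the positive parts of the two coefficients. Its right derivative at $t=0$ is at most $\int C_n$, by dominated convergence. This is negative because $G_n\ge0$.

Finally, $\partial_\theta(\mu_h/p_n)=O((1+\theta^2)^{-1})$ uniformly in $h$. So (7) is increasing in $\theta$ for small $t$. ∎

### A.4 Proof of Theorem 3.5

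Theorem 3.4 shows that (a) implies (b) and (c). By Lemma A.1 in setting (I), everything else follows once we prove this claim: *if $C(0)\ge0$ for every test pair, then $Q$ is infinitely divisible.*

On $(-s_0,s_0)$, let $\psi=\log\varphi$ with $\psi(0)=0$, and let $\Gamma(s)=-\psi'(s)/s$. This function is continuous, with $\Gamma(0)=\sigma^2$. Since $\mu_0=\mu$, Fourier inversion gives
$$
C(0)=-E[\epsilon\,\mu(-\epsilon)]=\frac i{2\pi}\int\varphi'\hat\mu\,ds=\frac1{2\pi}\int\Gamma(s)\,\widehat{(\chi r)'}(s)\,ds. \tag{10}
$$

**Step 1: $\varphi$ has no real zeros.** Let $\chi'=|f|^2$ with $\hat f\in C_c^\infty(-s_0/2,s_0/2)$. Fix a nonnegative Schwartz function $\rho_1$ with $\rho_1(0)=1$ and spectrum in $[-1,1]$. Put $\rho_n=\rho_1(\cdot/n)$ and $r_n=\rho_n*Q$. For large $n$, $(\rho_n,\chi)$ is a test pair.

We have $r_n\to1$ boundedly and $\|r_n'\|_2\le\|\rho_n'\|_2\to0$. Thus $(\chi r_n)'\to\chi'$ in $L^2(\mathbb R)$, with spectra in a fixed compact subset of $(-s_0,s_0)$. Plancherel's theorem and (10) give $\int\Gamma\,\widehat{\chi'}\ge0$, which is
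$$
\iint\Gamma(s-t)\hat f(s)\overline{\hat f(t)}\,ds\,dt\ge0.
$$
So $\Gamma$ is positive definite on $(-s_0,s_0)$, and in particular $|\Gamma|\le\sigma^2$ there. Integrating gives $|\varphi(s)|\ge e^{-\sigma^2s^2/2}$ on this interval. By continuity, $s_0=\infty$.

By Bochner's theorem, $\Gamma(s)=\int e^{-isy}\zeta(dy)$ for a finite positive measure $\zeta$. By (10), the hypothesis becomes
$$
\int(\chi r)'\,d\zeta\ge0. \tag{11}
$$

**Step 2: $\zeta$ is unimodal about zero.** Inequality (11) extends to all nonnegative $\rho,\chi'\in C_c^\infty$ with $\chi(0)=0$. To see this, convolve $\rho$ and $\chi'$ with a nonnegative Schwartz approximate identity of compact spectrum. The results are test pairs because $s_0=\infty$, and $\chi,\chi',r,r'$ all converge uniformly.

Fix a nonnegative $F\in C_c^\infty(0,\infty)$ and $\lambda>0$. Take
$$
\chi(y)=\int_0^y\lambda e^{\lambda x}F(x)\,dx,\qquad\rho(\theta)=e^{-\lambda\theta}\omega(\theta/n),
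$$
where $\omega\in C_c^\infty$ is nonnegative and equals $1$ near zero. The function $\chi$ vanishes on $(-\infty,0]$.

Let $M=Ee^{\lambda\epsilon}$, which is finite by the tail condition. As $n\to\infty$, $r(y)\to Me^{-\lambda y}$ and $r'(y)\to-\lambda Me^{-\lambda y}$, boundedly on $[0,\infty)$. So (11) gives $\int F_\lambda'\,d\zeta\ge0$, where
$$
F_\lambda(y)=\chi(y)e^{-\lambda y}=\int_0^\infty F(y-x/\lambda)\,e^{-x}\,dx.
$$
As $\lambda\to\infty$, $F_\lambda'\to F'$ uniformly, so $\int F'\,d\zeta\ge0$. The distributional derivative of $\zeta$ is therefore nonpositive on $(0,\infty)$, and $\zeta$ has a nonincreasing density there.

For nonnegative $F\in C_c^\infty(-\infty,0)$, use $\chi(y)=-\int_y^0\lambda e^{-\lambda x}F(x)\,dx$ and $\rho(\theta)=e^{\lambda\theta}\omega(\theta/n)$. The same argument gives $\int F'\,d\zeta\le0$. So $\zeta$ has a nondecreasing density on $(-\infty,0)$. It may also have an atom at zero.

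**Step 3: recovering the Lévy structure.** Khinchin's theorem (Feller, 1971, §V.9) says that a law unimodal about zero is the law of a product of two independent variables, one uniform on $[0,1]$. Applied to the reflection of $\zeta/\sigma^2$, it gives a finite positive measure $\kappa$ with
$$
\Gamma(s)=\int_0^1\!\!\int e^{iusz}\,\kappa(dz)\,du.
$$
Hence $-\psi''(s)=(s\Gamma(s))'=\int e^{isz}\kappa(dz)$. Integrating twice, with $\psi(0)=\psi'(0)=0$, gives (1). So $Q$ is infinitely divisible. ∎

### A.5 Proof of Proposition 3.6

Affine $v$ is covered by Theorem 3.4. Conversely, suppose (b) or (c) holds for a nonconstant $v$, and rescale so that $\sigma=1$. By Lemma A.1 in setting (II), $E[v(Z)\mu(Z)]\ge0$ for every test pair, where $Z=-\epsilon$ is standard normal.

Fix $s>0$ and a phase $\vartheta$. Take $\rho_n$ and $r_n$ from Step 1 of Section A.4, and let
$$\chi_n(x)=\int_0^x(1+\cos(sy+\vartheta))\rho_n(y)\,dy.$$
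Choose a Schwartz function $\iota$ with $\hat\iota(t)=e^{t^2/2}$ for $|t|\le s+2$. The function $\mu$ of the test pair $(\rho_n,\chi_n)$ is $\iota*(\chi_nr_n)$.

The functions $\chi_nr_n$ are uniformly $O(|x|)$ and converge pointwise to $x+(\sin(sx+\vartheta)-\sin\vartheta)/s$. Convolution with $\iota$ fixes affine functions and multiplies $\sin(sx+\vartheta)$ by $e^{s^2/2}$. Dominated convergence gives
$$
E\big[v(Z)\big(sZ+e^{s^2/2}\sin(sZ+\vartheta)-\sin\vartheta\big)\big]\ge0.
$$
Since $\vartheta$ is arbitrary,
$$
\big|e^{s^2/2}E[v(Z)e^{isZ}]-Ev(Z)\big|\le s\,E[Zv(Z)].
$$
So the Fourier transform of $f(x)=v(x)e^{-x^2/2}$ is $O((1+|s|)e^{-s^2/2})$.

Hardy's (1933) theorem states that if $f$ and $\hat f$ are both $O((1+|x|)^Ne^{-x^2/2})$ for some $N$, then $f$ is almost everywhere a polynomial times $e^{-x^2/2}$. The Fourier transform preserves the degree of this polynomial, so the degree is at most one. Thus $v$ is affine almost everywhere, and by monotonicity everywhere. ∎

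### A.6 Proof of Proposition 3.7

We use the following observation here and in the next proof. Suppose that for each rational $a\in(0,1)$, a conditional probability of $\{A>a\}$ has a $[0,1]$-valued version $K_a$ that is nonincreasing in $h$. Then $\sup\{K_{a'}:a'\in\mathbb Q\cap(a,1)\}$ is the survival function of a conditional law that is stochastically nonincreasing in $h$. So monotonicity can be checked one threshold at a time. Write $m_a(h)=\Pr(A>a\mid H=h)$.

**Contrarian data.** Draw $A$ from its law given $H$, independently of $\theta$. This model lies in $\mathcal U^+(P)\subseteq\mathcal U(P)$. Under it, $L_\xi(d)-L_\xi(d_H)=E(d-d_H)^2$, which proves the last assertion.

**Case (i).** By Theorem 3.4, it suffices to show that $T=d_H$ forces the data to be contrarian. The density $p$ of $H$ is smooth and positive, and $d_H(h)=h+\sigma^2p'(h)/p(h)$. Apply (4) to $g=b(H)1\{A>a\}$, with $b\in C_c^\infty$ nonnegative. If $T=d_H$, it becomes $\int m_a\,(bp)'\,dh\ge0$. Since $bp$ ranges over all nonnegative test functions, $m_a$ has a nonincreasing version.

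**Case (ii).** The functions $e_\xi=E_\xi[\theta\mid H,A]-d_H$, for $\xi\in\mathcal U^+(P)$, form a convex subset of $L^2$. Let $e^*$ be the element of least norm in its closure. Then $\langle e_\xi,e^*\rangle\ge\|e^*\|^2$, so
$$
L_\xi(d_H)-L_\xi(d_H+e^*)=2\langle e_\xi,e^*\rangle-\|e^*\|^2\ge\|e^*\|^2.
$$
It remains to show that $e^*=0$ forces the data to be contrarian.

Take $\xi_n$ with $e_{\xi_n}\to0$ and fix $a$. Let $K_n(\theta,h)$ be the monotone version of $\Pr_{\xi_n}(A>a\mid\theta,H=h)$. By weak compactness and Mazur's lemma, some convex combinations of tails of $(K_n)$ converge almost surely. Their pointwise limit superior $K_\infty$ is nondecreasing in $\theta$ and nonincreasing in $h$. It satisfies $E[K_\infty\mid H]=m_a(H)$ and
$$
E\,\mathrm{Cov}(\theta,K_\infty\mid H)=\lim_nE[e_{\xi_n}1\{A>a\}]=0.
$$
A variable has strictly positive covariance with a bounded nondecreasing function of itself, unless that function is almost surely constant. Therefore $K_\infty(\theta,H)=m_a(H)$ almost surely.

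The same equality holds almost everywhere for the product of the marginals. By Fubini's theorem, $K_\infty(\theta_1,\cdot)$ is a version of $m_a$ for some $\theta_1$. This version is nonincreasing. ∎

### A.7 Proof of Proposition 3.8

**Step 1: the constraint set.** The posteriors of models with data $P$ are exactly the $[0,1]$-valued functions $\eta$ with $E[\eta\mid H]=d_H$. Put $S_\eta(h,a)=E[\eta\,1\{A>a\}\mid H=h]$. Negative dependence says that, for each $a$, both
$$
\Pr(A>a\mid\theta=1,H=h)=\frac{S_\eta}{d_H}\quad\text{and}\quad\Pr(A>a\mid\theta=0,H=h)=\frac{m_a-S_\eta}{1-d_H} \tag{12}
$$
have versions that are nonincreasing in $h$.

Thus $\mathcal R$ is convex. It is closed in $L^2$, because we can pass to almost surely convergent subsequences and take limits superior of monotone versions. So it has a unique element $\eta^*$ of least norm.

If $S_{\eta_1}\le S_{\eta_2}$, the measures $\eta_i(h,a)\Pr(da\mid h)$ have equal mass and are stochastically ordered. Hence
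$$
E[\eta_1g]\le E[\eta_2g]\quad\text{for every bounded }g\text{ nondecreasing in }a. \tag{13}
$$

**Step 2: a common lower bound in $\mathcal R$.** Fix $\eta\in\mathcal R$. Let $F(\cdot\mid h)$ and $q(h,\cdot)$ be the conditional distribution and quantile functions of $A$. Define
$$\Phi_\eta(h,y)=\int_y^1\eta(h,q(h,t))\,dt.$$
This is concave in $y$, with slopes in $[-1,0]$. It equals $d_H(h)$ at $y=0$, zero at $y=1$, and $S_\eta(h,a)$ at $y=F(a\mid h)$.

The minimum of two such functions is again concave, with slopes in $[-1,0]$ and the same endpoint values. So
$$\min(\Phi_\eta,\Phi_{\eta^*})(h,y)=\int_y^1\ell(h,t)\,dt$$
for a $[0,1]$-valued Borel function $\ell$ that is nondecreasing in $t$.

Let $\tilde\eta(h,a)$ be the average of $\ell(h,\cdot)$ over $[F(a-\mid h),F(a\mid h)]$, or its value there if this interval is a point. Then $\tilde\eta$ is nondecreasing in $a$, $E[\tilde\eta\mid H]=d_H$, and $S_{\tilde\eta}=\min(S_\eta,S_{\eta^*})$. For $\tilde\eta$, the two expressions in (12) are respectively a minimum and a maximum of nonincreasing functions. Therefore $\tilde\eta\in\mathcal R$.

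**Step 3: the saddle point.** Applying (13) with $g=\tilde\eta$ gives $\|\tilde\eta\|^2\le\langle\eta^*,\tilde\eta\rangle$, so $\|\tilde\eta\|\le\|\eta^*\|$. By uniqueness, $\tilde\eta=\eta^*$. Thus $S_{\eta^*}\le S_\eta$ for every $\eta\in\mathcal R$.

Now $g=\beta(x^*(\eta^*))$ is bounded and nondecreasing in $a$. By (13),
$$
U_\eta(x^*(\eta^*))=EV(\eta^*)+E[(\eta-\eta^*)g]\ge EV(\eta^*).
$$
Under $\eta^*$ itself, no rule earns more than $EV(\eta^*)$. ∎
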